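\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\newtheorem*{theorem-non}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title[A Short Proof of the Corrected Vector Bellman Equations]{A Short Proof of the Corrected Vector Extension of the Bellman Equations of a Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 1982, D. J. White proposed set-valued Bellman equations for Markov decision processes with vector rewards. Mifrani showed that their solutions may differ from the Pareto efficient returns of Markovian policies, and proved that they always equal the efficient returns of policies that depend on the history of states. We prove this theorem, in its full generality, by a single backward induction and one elementary lemma. The sets of all returns satisfy the equations with the efficiency operator removed. They are therefore compact, and discarding their inefficient points at one epoch does not change the efficient set at the preceding epoch. The results on short horizons and deterministic dynamics follow as corollaries. We also give a counterexample to the Markovian claim that can be checked by hand.
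\end{abstract}

\maketitle

\section{Introduction}

\citet{white1982} carried value iteration over to Markov decision processes with vector rewards by replacing the maximum in Bellman's equations with the operation of taking the Pareto efficient subset. The resulting equations still serve as a basis for algorithms \citep{mandow2020}. \citet{mifrani2023} found that they do not, in general, compute the efficient returns of Markovian policies. His main theorem identifies what they do compute: the efficient returns of policies that may consult all the states visited so far.

The purpose of this paper is to give a short proof of that theorem. The only earlier proof known to us is Mifrani's. It introduces a second system of equations indexed by histories, shows that the vectors generated by this system are attainable, deduces that the system yields the efficient returns, and identifies it with White's. Along the way, the sets of returns are shown to be compact by repeated extraction of subsequences, so that a kernel theorem of \citet{white1977} can be applied. There are five inductions in all \citep[Lemmas 3 and 4, Propositions 5 and 6, Theorem 3]{mifrani2023}. Our proof (Sections 3 and 4) has one, and needs neither the second system, nor subsequences, nor the kernel theorem. It takes for granted only the basic properties of compact sets. We also replace the exhaustive search behind Mifrani's counterexample with a hand calculation (Section 2), and derive his results on Markovian policies from the main theorem (Section 5).

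The ingredients are known, and our contribution lies in how they are put together. Recursions for the set of all attainable values, or for its upper image, are the subject of the set-valued Bellman principle \citep{kovacova2021, cialenco2024}. \citet{feinstein2026} obtain such recursions for discounted processes with finitely many actions and randomized policies. The splicing of policies that we use appears in \citet[Proposition 4]{mifrani2023} and, for the pure schedulers of a Markov decision process, in \citet{verscht2026}. \citet{henig1985} studies the principle of optimality for maximal returns in a partially ordered set. The closest argument we know is due to \citet[Proposition 5.1]{guigue2011}, who derives a dynamic programming equation for deterministic continuous-time control by comparing the attainable set with a subset that dominates it. He passes to the closures of both sets. We make the same comparison without closures, since White's equations contain none and their solutions need not be closed (Section 6).

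We work in Mifrani's model. The state set $S$ is finite, the epochs are $1, \dots, N$ with $N \geq 2$, and each state $s$ has a nonempty compact action set $A_s$. At an epoch $t < N$, action $a \in A_s$ earns $R_t(s, a) \in \mathbb{R}^m$ and leads from $s$ to $j$ with probability $p_t(j | s, a)$. Both quantities are continuous in $a$. The terminal reward is $R_N(s) \in \mathbb{R}^m$. Vectors are ordered componentwise, and the efficient subset of $X \subseteq \mathbb{R}^m$ is
\[
e(X) = \{\, x \in X \mid \text{$y \in X$ and $y \geq x$ imply $y = x$} \,\}.
\]
For $t < N$ and $s \in S$, define $f_{t,s} : A_s \times (\mathbb{R}^m)^S \to \mathbb{R}^m$ by
\[
f_{t,s}(a, v) = R_t(s, a) + \sum_{j \in S} p_t(j | s, a)\, v_j .
\]
This map is continuous, and it is nondecreasing in each $v_j$. White's equations define sets $U_t(s)$ backward in time, starting from $U_N(s) = \{R_N(s)\}$:
\begin{equation}\label{white}
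U_t(s) = e(F_t(s)), \qquad F_t(s) = f_{t,s}\Bigl(A_s \times \prod_{j \in S} U_{t+1}(j)\Bigr), \qquad t < N.
\end{equation}

A history at epoch $t$ is a sequence of states $h = (s_1, \dots, s_t) \in S^t$, and $(h, j)$ denotes $h$ followed by $j$. A policy $\pi$ assigns an action $\pi(h) \in A_{s_t}$ to every such history with $t < N$. Let $P$ be the set of all policies. The return $u_t^{\pi}(h)$ is the expected sum of the rewards earned at epochs $t, \dots, N$ when $\pi$ is followed from $h$. If $h$ ends in $s$, conditioning on the next state gives
\begin{equation}\label{return}
u_t^{\pi}(h) =
\begin{cases}
f_{t,s}\bigl(\pi(h), (u_{t+1}^{\pi}(h, j))_{j \in S}\bigr), & t < N,\\
R_N(s), & t = N.
\end{cases}
\end{equation}
By its definition, $u_t^{\pi}(h)$ involves only the actions that $\pi$ assigns to histories beginning with $h$. Put $V'_t(h) = \{u_t^{\pi}(h) \mid \pi \in P\}$.

A policy is Markovian if it has the form $\pi(s_1, \dots, s_t) = d_t(s_t)$ for every $t < N$. Its return from $h \in S^t$ then depends only on $t$ and the last state $s$ of $h$. We write $V_t(s) \subseteq V'_t(h)$ for the set of these returns. The claim refuted by Mifrani is that $U_t(s) = e(V_t(s))$. The corrected statement is the following.

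\begin{theorem-non}[{\citealp[Theorem 5]{mifrani2023}}]
If $t \leq N$ and $h \in S^t$ ends in $s$, then $U_t(s) = e(V'_t(h))$.
\end{theorem-non}

\section{A Counterexample by Hand}

We first show why histories are needed. Take $N = 4$, $S = \{0, 1\}$ and $A_0 = A_1 = \{0, 1\}$, and let every transition probability equal $\frac12$. With $w = (1, -1)$, set $R_t(s, a) = aw$ for $t < 4$ and $R_4(s) = (0,0)$.

Distinct multiples of $w$ are incomparable, so $e$ discards nothing, and \eqref{white} gives
\[
U_3(s) = \{0, w\}, \qquad U_2(s) = \{\tfrac{k}{2} w \mid k = 0, \dots, 4\}, \qquad U_1(s) = \{\tfrac{k}{4} w \mid k = 0, \dots, 12\}.
\]
The states at epochs 2 and 3 are uniformly distributed. Hence a Markovian policy started in $s$ has return
\[
\Bigl(d_1(s) + \frac{d_2(0) + d_2(1)}{2} + \frac{d_3(0) + d_3(1)}{2}\Bigr) w,
\]
which is an integer multiple of $w/2$. Thus $w/4$ lies in $U_1(s)$ but not in $V_1(s)$, and $U_1(s) \neq e(V_1(s))$.

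\section{On Cofinal Subsets and Efficient Points}

Call $X$ \emph{cofinal} in $Y \subseteq \mathbb{R}^m$ if $X \subseteq Y$ and, for each $y \in Y$, some $x \in X$ satisfies $x \geq y$. We need two standard facts about this notion. The first is the domination property of compact sets \citep{white1977, sawaragi1985}, which we prove by the familiar device of maximizing the sum of the coordinates \citep[cf.][]{benson1978}. The second is stated for compact $X$ and $Y$ in \citet[Lemma 4.9]{guigue2011}, but requires no topology.

\begin{lemma}\label{cofinal}
Let $Y \subseteq \mathbb{R}^m$.
\begin{itemize}
\item[\textbf{(a)}] If $Y$ is compact, then $e(Y)$ is cofinal in $Y$.
\item[\textbf{(b)}] If $X$ is cofinal in $Y$, then $e(X) = e(Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $y \in Y$, let $x$ maximize the sum of the coordinates over the nonempty compact set $\{z \in Y \mid z \geq y\}$. A point $z \in Y$ with $z \geq x$ and $z \neq x$ would lie in this set and have a larger sum. Hence $x \in e(Y)$.

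(b) If $y \in e(Y)$, take $x \in X$ with $x \geq y$. Then $x = y$, so $y$ lies in the subset $X$ and is efficient there. Conversely, let $x \in e(X)$, and let $y \in Y$ satisfy $y \geq x$. Take $x' \in X$ with $x' \geq y \geq x$. Then $x' = x$, so $y = x$. Hence $x \in e(Y)$.
\end{proof}

\section{The White Equations and History-Dependent Policies}

We now prove Mifrani's theorem, with compactness included in the statement so that one induction suffices.

\begin{theorem}\label{main}
If $t \leq N$ and $h \in S^t$ ends in $s$, then $V'_t(h)$ is compact and $U_t(s) = e(V'_t(h))$.
\end{theorem}

\begin{proof}
For $t = N$, both $V'_N(h)$ and $U_N(s)$ equal $\{R_N(s)\}$. Let $t < N$, and assume the theorem at epoch $t + 1$. We claim that
\begin{equation}\label{all}
V'_t(h) = f_{t,s}\Bigl(A_s \times \prod_{j \in S} V'_{t+1}(h, j)\Bigr).
\end{equation}
The inclusion $\subseteq$ is \eqref{return}. For the other, take $a \in A_s$ and $v_j = u_{t+1}^{\pi_j}(h, j)$ with $\pi_j \in P$ for each $j$. A history begins with $(h, j)$ for at most one $j$, so there is a policy $\pi$ that chooses $a$ at $h$ and, for each $j$, agrees with $\pi_j$ on the histories beginning with $(h, j)$. Then $u_{t+1}^{\pi}(h, j) = v_j$ for all $j$, and $u_t^{\pi}(h) = f_{t,s}(a, v)$ by \eqref{return}.

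By \eqref{all} and the induction hypothesis, $V'_t(h)$ is a continuous image of a finite product of compact sets, and so is compact.

By the induction hypothesis and Lemma \ref{cofinal}(a), each $U_{t+1}(j)$ is cofinal in $V'_{t+1}(h, j)$. Since $f_{t,s}$ is nondecreasing in each $v_j$, comparing \eqref{white} with \eqref{all} shows that $F_t(s)$ is cofinal in $V'_t(h)$. Lemma \ref{cofinal}(b) now gives $U_t(s) = e(F_t(s)) = e(V'_t(h))$.
\end{proof}

Substituting $U_{t+1}(j) = e(V'_{t+1}(h, j))$ into \eqref{white} shows that the sets $e(V'_t(h))$ also solve the history-indexed form of the equations. That system is an explicit backward recursion, so it has no other solution. This is Theorem 4 of \citet{mifrani2023}.

\section{Short Horizons and Deterministic Dynamics}

Theorem \ref{main} also determines when the equations are correct for Markovian policies. \citet[Proposition 1]{mifrani2023} shows that it is enough to have $F_t(s) \subseteq V_t(s)$ for all $t < N$ and all $s$, a property he calls (P). Since $U_t(s) \subseteq F_t(s)$, this is contained in the next corollary, which treats one epoch and one state at a time.

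\begin{corollary}
Fix $t \leq N$ and $s \in S$. Then $U_t(s) = e(V_t(s))$ if and only if $U_t(s) \subseteq V_t(s)$.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, let $h \in S^t$ end in $s$, so that $U_t(s) \subseteq V_t(s) \subseteq V'_t(h)$. By Theorem \ref{main} and Lemma \ref{cofinal}(a), $U_t(s)$ is cofinal in $V'_t(h)$, and hence so is $V_t(s)$. By Lemma \ref{cofinal}(b), $e(V_t(s)) = e(V'_t(h)) = U_t(s)$.
\end{proof}

Mifrani's two special cases, $N \leq 3$ and deterministic dynamics, hold for a common reason: whenever a decision is due, the current state reveals the path taken.

\begin{corollary}\label{special}
Let $t \leq N$, and let $h \in S^t$ end in $s$. Suppose that $t \geq N - 2$, or that every transition probability is $0$ or $1$. Then $V_t(s) = V'_t(h)$, and consequently $U_t(s) = e(V_t(s))$.
\end{corollary}

\begin{proof}
Fix $\pi \in P$. Say that a history $g \in S^k$, with $t \leq k < N$, is reached if it has positive probability when $\pi$ is followed from $h$. If $t \geq N - 2$, the reached histories are among $h$ and the $(h, j)$. If the dynamics are deterministic, one history is reached at each epoch. In both cases, distinct reached histories of the same length end in distinct states.

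We may therefore define a Markovian policy by $d_k(j) = \pi(g)$ when a reached history $g \in S^k$ ends in $j$, with arbitrary admissible actions elsewhere. It agrees with $\pi$ at every reached history, so from $h$ it generates the same distribution of states and actions, and has the same return. Thus $V'_t(h) \subseteq V_t(s)$. The reverse inclusion always holds, and Theorem \ref{main} completes the proof.
\end{proof}

In particular, no counterexample has fewer epochs or fewer states than that of Section 2.

\section{Two Examples}

In the model of Section 2, a policy $\pi \in P$ has return
\[
u_1^{\pi}(s) = \Bigl(\pi(s) + \frac12 \sum_{i \in S} \pi(s, i) + \frac14 \sum_{i, j \in S} \pi(s, i, j)\Bigr) w.
\]
The seven actions in this formula can be chosen freely in $\{0, 1\}$. The returns are therefore the thirteen pairwise incomparable points of $U_1(s)$, as Theorem \ref{main} requires. The vector $w/4$ is obtained by choosing action $1$ at the history $(s, 0, 0)$ and nowhere else.

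The second example explains why the induction keeps track of the compactness of $V'_t(h)$, and why Lemma \ref{cofinal}(b) is stated for arbitrary sets. Take $N = 3$ and a single state $s$ with the compact action set
\[
A_s = \{(x, -x) \mid 0 \leq x \leq 1\} \cup \{(0, 1)\}.
\]
Let $R_2(s, a) = a$, and let all other rewards vanish. The only inefficient point of $A_s$ is $(0, 0)$. Hence $U_2(s)$, $F_1(s)$ and $U_1(s)$ all equal $A_s \setminus \{(0, 0)\}$, which is not closed.

\section{Conclusion}

The corrected form of White's theorem rests on identity \eqref{all} for the sets of all returns. This identity yields both the attainability of the vectors that White's equations generate and the compactness that allows inefficient returns to be discarded. Its Markovian analogue can fail because paths that separate and meet again must then share their actions.

The proof of Theorem \ref{main} applies equally to the order defined by a closed convex cone $C \subseteq \mathbb{R}^m$ with $C \cap (-C) = \{0\}$, under which $x \geq y$ means $x - y \in C$. Such a cone admits a linear functional that is strictly positive on $C \setminus \{0\}$. Using it in place of the sum of the coordinates in Lemma \ref{cofinal}(a) is the only change required.

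\begin{thebibliography}{99}

\bibitem[Benson(1978)]{benson1978}
Benson, H. P. (1978). Existence of efficient solutions for vector maximization problems. \emph{Journal of Optimization Theory and Applications}, 26, 569--580.

\bibitem[Cialenco and Kov\'a\v{c}ov\'a(2024)]{cialenco2024}
Cialenco, I., \& Kov\'a\v{c}ov\'a, G. (2024). Vector-valued robust stochastic control. arXiv:2407.00266.

\bibitem[Feinstein et~al.(2026)]{feinstein2026}
Feinstein, Z., Kov\'a\v{c}ov\'a, G., Neufeld, A., \& Rudloff, B. (2026). Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663.

\bibitem[Guigue(2011)]{guigue2011}
Guigue, A. (2011). Set-valued return function and generalized solutions for multiobjective optimal control problems (MOC). arXiv:1110.1352.

\bibitem[Henig(1985)]{henig1985}
Henig, M. I. (1985). The principle of optimality in dynamic programming with returns in partially ordered sets. \emph{Mathematics of Operations Research}, 10(3), 462--470.

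\bibitem[Kov\'a\v{c}ov\'a and Rudloff(2021)]{kovacova2021}
Kov\'a\v{c}ov\'a, G., \& Rudloff, B. (2021). Time consistency of the mean-risk problem. \emph{Operations Research}, 69(4). doi:10.1287/opre.2020.2002.

\bibitem[Mandow et~al.(2020)]{mandow2020}
Mandow, L., P\'erez de la Cruz, J. L., \& Pozas, N. (2020). Multi-objective dynamic programming with limited precision. arXiv:2009.08198.

\bibitem[Mifrani(2023)]{mifrani2023}
Mifrani, A. (2023). A counterexample and a corrective to the vector extension of the Bellman equations of a Markov decision process. arXiv:2306.16937. Later published in \emph{Annals of Operations Research}, doi:10.1007/s10479-024-06439-x. Our citations and comparisons refer to the arXiv text.

\bibitem[Sawaragi et~al.(1985)]{sawaragi1985}
Sawaragi, Y., Nakayama, H., \& Tanino, T. (1985). \emph{Theory of Multiobjective Optimization}. Academic Press.

\bibitem[Verscht et~al.(2026)]{verscht2026}
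Verscht, L., Mertens, H., Batz, K., Junges, S., Kaminski, B. L., \& Katoen, J.-P. (2026). Multiobjective preexpectation reasoning for probabilistic programs. arXiv:2608.13268.

\bibitem[White(1977)]{white1977}
White, D. J. (1977). Kernels of preference structures. \emph{Econometrica}, 45(1), 91--100.

\bibitem[White(1982)]{white1982}
White, D. J. (1982). Multi-objective infinite-horizon discounted Markov decision processes. \emph{Journal of Mathematical Analysis and Applications}, 89(2), 639--647.

\end{thebibliography}

\end{document}
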